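# Exact Shell Decomposition Bounds from Error Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford and McAllester bounded the generalization error of a hypothesis in a finite class in terms of the histogram of training errors. Their histogram counts all hypotheses, including those the sample cannot tell apart. We prove a shell bound in which $\nu$ hypotheses with the same pattern of training mistakes count as only $\nu^\gamma$, for any $\gamma\in[0,1]$. At $\gamma=0$ only distinct patterns are counted, and the bound covers infinite classes. For every $\gamma$ and every level of the cumulative histogram, we determine the exact exponential rate at which the count must grow when a hypothesis overfits by a given amount. This rate has a phase transition. For moderate overfitting, merging duplicates costs nothing. Past an explicit threshold, the extremal classes begin to memorize the sample.

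**Keywords:** Sample complexity, classification, shell bounds, VC entropy

## 1. Introduction

We consider a class of classifiers, finite or infinite, and a sample of size $m$. The *error pattern* of a hypothesis records which training examples it gets wrong. We bound the true error of every hypothesis in terms of its training error and the patterns that the class produces on this one sample.

For an example, let one pattern have training error $0.1$, and let the other patterns be all those with training error at least $1/2$. The first pattern may be shared by any number of hypotheses. The total number of patterns is of order $2^m$, so bounds based on that number are useless. The computable shell bound of Langford and McAllester [15, Theorem 3.3] is at least $1/2$, because the shell at $1/2$ is too large to dismiss. Our bound is $0.1+o(1)$. Overfitting by a constant amount must leave exponentially many *distinct* patterns at intermediate training errors, and here there are none.

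One cannot simply substitute patterns for hypotheses in the earlier bound. Take hypotheses that err on a region of probability $q$, except on a finite list of memorized instances. One of them has training error zero and true error $q$. Yet there are only about $2^{qm}$ patterns, exponentially fewer than the $(1-q)^{-m}$ that the union bound would demand. A different rate function is needed.

We find this function for a family of counts running from patterns ($\gamma=0$) to hypotheses ($\gamma=1$). If some hypothesis has training error $a$ and true error $q$, then the count at training errors up to $p+o(1)$ is at least $\exp(mR_\gamma(a+o(1),q,p)-o(m))$. We construct classes attaining this rate for every $\gamma,a,q,p$.

When the limiting histogram increases up to $1/2$ and the bound of [15] is below $1/2$, our bound is asymptotically no larger, and it is strictly smaller under a mild slope condition. The error term in the general theorem is of order $m^{-1/4}$, up to a logarithm. A second theorem for patterns has error terms of order $m^{-1/2}$, again up to a logarithm, and retains the exact rate for small overfitting.

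Shell decompositions are due to Haussler, Kearns, Seung and Tishby [11]. Langford [14] improved the lower-order terms of the computable bound, and Kochedykov [13] studied combinatorial shell bounds. Maurer [17] uses the cumulative histogram to bound the error of a draw from a Gibbs posterior, whereas our bounds hold for all hypotheses.

Counting patterns goes back to Vapnik and Chervonenkis [20], who count them on a sample enlarged by unseen examples. Catoni [6], Bottou [3], and Leboeuf, LeBlanc and Marchand [16] sharpen that approach. Boucheron, Lugosi and Massart [4] showed that the observed count suffices, at the price of constant factors. Closest to our case $\gamma=0$ is the local VC entropy of Oneto, Anguita and Ridella [18], which discards patterns of high error in the manner of local Rademacher complexities [1]. To our knowledge, none of these works determines the exact rate for such a localized count.

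Our proofs borrow several ideas. The passage from generating functions to counts is a form of Blackwell's approachability argument [2]. The extremal classes are versions of Derrida's generalized random energy model [8], and extend the independent hypotheses of [15]. Ding, Eldan and Zhai [9], following Chatterjee, perturb a Gaussian field to find many near-maximizers. Section 7 perturbs the sample for a similar purpose.

## 2. Mathematical Preliminaries

The sample $S=(z_1,\dots,z_m)$ consists of independent labeled examples from a fixed distribution. The true and training error rates of $h\in\mathcal H$ are $e(h)$ and $\hat e(h)$. As in [15], $\forall^\delta S$ means "with probability at least $1-\delta$," lub denotes a least upper bound, and $D(a\|q)$ is the KL-divergence between coins of biases $a$ and $q$. Put $I_m=\{0,\frac1m,\dots,1\}$ and $\lceil\lceil q\rceil\rceil=\max(1,\lceil mq\rceil)/m$.

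The main theorem of [15] says that, for finite $\mathcal H$, $\forall^\delta S\ \forall h\in\mathcal H$,

$$e(h)\le \operatorname{lub}\left\{q: D(\hat e(h)\|q)\le\frac{\hat s(\lceil\lceil q\rceil\rceil,\delta)+\ln(4m/\delta)}{m}\right\}.\tag{1}$$

Here $\hat s(q,\delta)$ is the logarithm of twice the number of hypotheses with training error within $\frac1m+\sqrt{\ln(16m^2/\delta)/(2m-1)}$ of $q$, or zero if there are none.

The pattern of $h$ is the vector $x\in\{0,1\}^m$ with $x_i=1$ when $h$ errs on $z_i$. Write $|x|=\sum_i x_i$, and let $\nu(x)$ be the number of hypotheses with pattern $x$. Our statistic is

$$\hat s_\gamma(p)=\ln\max\Big(1,\sum_{|x|\le pm}\nu(x)^\gamma\Big).\tag{2}$$

Throughout, $0^0=0$ and $t^0=1$ for $0<t\le\infty$. Thus $\hat s_0$ counts distinct patterns.

We assume that $\mathcal H$ is countable. It is enough to prove the upper bounds for finite classes. Indeed, along an increasing sequence of finite subclasses exhausting $\mathcal H$, any violation for $\mathcal H$ is a violation for all sufficiently late subclasses, since their counts are no larger. Theorem 3.3 also passes to classes, such as halfspaces, whose members are pointwise limits of a countable subclass.

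We use two standard tail bounds [5, 12], each with failure probability $e^{-2n\kappa^2}$.

- **Hoeffding.** A sum of $n$ values in $[0,1]$ sampled without replacement exceeds its mean by at most $n\kappa$. The same holds for an adapted sequence in $[0,1]$ and the sum of its conditional means.
- **McDiarmid.** If changing one of $n$ independent variables changes $f$ by at most $c$, then $f\ge \mathbb Ef-cn\kappa$. The same holds for $-f$.

## 3. The Upper Bound

We begin with the rate function. For $0<y\le w\le1$ and $t\in[0,1]$, let

$$A_w(t)=(1-t)^\gamma+wt^\gamma,\qquad B_y(t)=(1-t+ty^{1/\gamma})^\gamma .$$

At $\gamma=0$, set $B_y(t)=1$ for $t<1$ and $B_y(1)=y$. A *model* is a finitely supported random pair $(V,T)$ with $T\in[0,1]$. One can think of $V$ as the kind of an example, and of $T$ as the fraction of a cluster of hypotheses that errs on it. Define

$$\Lambda(y,w)=\mathbb E\ln\frac{\mathbb E[A_w(T)\mid V]}{\mathbb E[B_y(T)\mid V]},\qquad c_\gamma(q,y,w)=\inf_{\text{models with }\mathbb ET\ge q}\Lambda(y,w).\tag{3}$$

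For $a\le p$ and $q<1$, define

$$G_\gamma(a,q,w)=\sup_{0<y\le w}\,[c_\gamma(q,y,w)+a\ln y],\qquad R_\gamma(a,q,p)=\inf_{0<w\le1}[G_\gamma(a,q,w)-p\ln w].\tag{4}$$

These functions do not depend on the class or on the data distribution. Section 4 makes the case $\gamma=0$ explicit.

Two models can be *mixed* by choosing one at random and recording the choice in $V$. This averages both $\mathbb ET$ and $\Lambda$, so $c_\gamma$ is convex in $q$. Both $c_\gamma$ and $R_\gamma$ are nondecreasing in $q$. Subadditivity of $t^\gamma$ gives $A_w\ge B_y$, so $\Lambda\ge0$. Taking $V$ constant and $T\in\{0,1\}$ gives

$$c_\gamma(q,y,w)\le\phi(q):=\ln\frac{1-q+qw}{1-q+qy}.$$

Equality holds at $\gamma=1$, because $A_w$ and $B_y$ are then affine and $\phi$ is convex and nondecreasing. Hence $0\le R_\gamma\le R_1$.

For $a<q$, put $y^*=\frac{a(1-q)}{q(1-a)}$. The function $a\ln y-\ln(1-q+qy)$ is concave in $\ln y$ and has supremum $D(a\|q)$ at $y^*$. So $G_1=D(a\|q)+\ln(1-q+qw)$ for $w\ge y^*$, and $G_1=a\ln w$ otherwise. Minimizing over $w$ gives

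$$R_1(a,q,p)=D(a\|q)-D(\min(p,q)\|q).\tag{5}$$

For $q\le a$ the same calculation gives $R_1=0$. By convexity of $D(\cdot\|q)$, expression (5) is at most $(p-a)\ln(1/y^*)$. Therefore

$$R_\gamma(a,q,p)\le 2(p-a)\ln m\qquad\text{if } a\ge\tfrac1m,\ q\le1-\tfrac1m.\tag{6}$$

Our first lemma compares two generating functions. Let a finite nonempty set of hypotheses be partitioned into fixed cells $C$, and draw $n$ examples. Let $C_x$ consist of the members of $C$ whose pattern begins with $x$. Let $M_k(g)$ be the number of mistakes of $g$ on $z_{k+1},\dots,z_n$. Put

$$\Phi_k(C)=\Big(\sum_{g\in C}y^{M_k(g)/\gamma}\Big)^\gamma.$$

This is read as $\max_{g\in C}y^{M_k(g)}$ at $\gamma=0$, and as zero for empty $C$. Finally, let

$$Y=\sum_C\Phi_0(C),\qquad Z=\sum_C\sum_{x\in\{0,1\}^n}w^{|x|}|C_x|^\gamma .$$

**Lemma 3.1** *If all hypotheses in the cells have true error at least $q$, then*

$$\mathbb E\ln(Z/Y)\ge n\,c_\gamma(q,y,w).$$

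*Changing one example changes $\ln(Z/Y)$ by at most $\ln\frac{2}{wy}$.*

**Proof** We pass from $Y$ to $Z$ one example at a time. Let

$$W_k=\sum_C\sum_{x\in\{0,1\}^k}w^{|x|}\Phi_k(C_x),$$

so that $W_0=Y$ and $W_n=Z$. Condition on all examples except $z_k$.

Give each nonempty $C_x$, with $x\in\{0,1\}^{k-1}$, the weight $\omega=w^{|x|}\Phi_k(C_x)$. On its members place the distribution proportional to $y^{M_k(g)/\gamma}$. At $\gamma=0$, use the uniform distribution on the minimizers of $M_k$. Neither the weights nor these distributions depend on $z_k$. Let $t$ be the probability that a member drawn from this distribution errs on $z_k$.

For $\gamma>0$, the set $C_x$ contributes exactly $\omega B_y(t)$ to $W_{k-1}$ and $\omega A_w(t)$ to $W_k$. For $\gamma=0$, including $z_k$ raises the minimum number of mistakes by one if $t=1$, and leaves it unchanged otherwise. So the first contribution is again $\omega B_y(t)$. The second is at least $\omega A_w(t)$, as one sees by keeping only the minimizers.

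Write $\langle\cdot\rangle$ for the average with weights $\omega$. By (3),

$$\ln\frac{W_k}{W_{k-1}}\ge\ln\frac{\langle A_w(t)\rangle}{\langle B_y(t)\rangle}\ge c_\gamma(\langle t\rangle,y,w).$$

The expectation of $\langle t\rangle$ over $z_k$ is an average of true errors, so it is at least $q$. Jensen's inequality and summation over $k$ prove the first claim.

For the second claim, let $Y^-$ and $Z^-$ be computed with one example deleted. Then $yY^-\le Y\le Y^-$ and $wZ^-\le Z\le2Z^-$. ■

A large value of $Z$ could come entirely from patterns with many mistakes. A shell bound needs patterns below a prescribed level, and the next lemma supplies them. For $0<\delta<1$, set

$$L=\ln\frac{2(m+1)^3}{\delta},\qquad \epsilon=4\sqrt{\frac{L}{\lfloor\sqrt m\rfloor}}.$$

**Lemma 3.2** *Fix $\gamma,a_0,p,q\in I_m$ with $q<1$ and $p\ge a_0+\epsilon$. Let $\mathcal E$ be the event that some $h$ has $e(h)\ge q$ and $\hat e(h)\le a_0$, while*

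$$\hat s_\gamma(p+\epsilon)<m\,(R_\gamma(a_0+\epsilon,q,p)-\epsilon).$$

*Then $\Pr(\mathcal E)\le2(m+1)^2e^{-2L}$.*

A union bound over the at most $(m+1)^4$ choices of parameters gives the main theorem.

**Theorem 3.3** *With high probability, every level of every one of the histograms constrains the true error. Specifically, $\forall^\delta S$, for all $h\in\mathcal H$ and all $\gamma,p,q\in I_m$ with $q<e(h)$ and $p\ge\hat e(h)+\epsilon$,*

$$R_\gamma(\hat e(h)+\epsilon,\,q,\,p)\le\frac{\hat s_\gamma(p+\epsilon)}{m}+\epsilon.\tag{7}$$

*Consequently,*

$$e(h)\le\frac1m+\operatorname{lub}\{q\in I_m\setminus\{1\}:\ (7)\text{ holds for all such }\gamma\text{ and }p\}.\tag{8}$$

It remains to prove Lemma 3.2. We apply Lemma 3.1 to successive blocks of the sample, lowering $w$ whenever the patterns built so far have accumulated too many mistakes.

**Proof of Lemma 3.2** Write $n=\lfloor\sqrt m\rfloor$, $K=\lfloor m/n\rfloor$, $\kappa=\epsilon/4$, $a=a_0+\epsilon$ and $R=R_\gamma(a,q,p)$. The assumptions and (6) give

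$$\kappa\le\tfrac14,\qquad L=n\kappa^2,\qquad n\le nL\le\kappa m,\qquad R\le(p-a)L.$$

Cut the first $Kn$ examples into $K$ blocks of length $n$. Call a hypothesis *good* on a block if it makes at most $n(a_0+\kappa)$ mistakes there. Let $\nu_k(x)$ count the hypotheses that have true error at least $q$, have pattern $x$ on the first $k$ blocks, and are good on every later block. Put

$$N_k(b)=\sum_{x\in\{0,1\}^{kn},\ |x|\le b}\nu_k(x)^\gamma .$$

The event $\mathcal E$ does not depend on the order of the sample. Under a random reordering, a given witness $h$ is good on every block with probability at least $1-Ke^{-2L}\ge1/2$, by Hoeffding's inequality. Hence

$$\Pr(\mathcal E)\le2\Pr(\mathcal E\text{ and }N_0(0)\ge1).$$

*One block.* Fix $1\le k\le K$ and an integer $0\le b\le m$, and set

$$\beta=\frac\kappa n\,\big(b-(k-1)n(p+\kappa)\big)_+ .$$

We claim that the following holds except with probability $e^{-2L}$. If $N_{k-1}(b)>0$, there is $j\in\{0,\dots,n\}$ such that

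$$\ln N_k(b+j)\ge\ln N_{k-1}(b)+n(R-\kappa)+\beta\,\big(j-n(p+\kappa)\big),\tag{9}$$

with $j\le n(p+\kappa)$ in the case $\beta\ge L$.

If $\beta\ge L$, take $j=\lfloor n(a_0+\kappa)\rfloor$. Subadditivity of $t^\gamma$ gives $N_k(b+j)\ge N_{k-1}(b)$. The last term of (9) is at most $-nL(p-a_0)\le-nR$, so (9) holds.

If $\beta<L$, take $w=e^{-\beta}$. By (4), we can fix $y\le w$ with

$$c_\gamma(q,y,w)+a\ln y\ge R-\beta p-1/n.$$

Condition on all blocks except the $k$th. Consider the hypotheses of true error at least $q$ that make at most $b$ mistakes on the earlier blocks and are good on the later ones. If there are none, then $N_{k-1}(b)=0$. Otherwise, partition them by their patterns on the earlier blocks, and form $Y$ and $Z$ on block $k$. By construction,

$$Y\ge y^{n(a_0+\kappa)}N_{k-1}(b),\qquad Z\le\sum_{j=0}^n w^jN_k(b+j).$$

Lemma 3.1 and McDiarmid's inequality show that, except with probability $e^{-2L}$,

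$$\begin{aligned}\ln Z&\ge\ln N_{k-1}(b)+n\big[c_\gamma(q,y,w)+(a_0+2\kappa)\ln y\big]-n\kappa(\ln2+\beta)\\&\ge\ln N_{k-1}(b)+nR-\beta n(p+\kappa)-n\kappa\ln2-1.\end{aligned}$$

Choose the largest term in the upper bound on $Z$. Since $\ln(n+1)+1\le L\le n\kappa/4$, this gives (9).

*All blocks.* Suppose that $N_0(0)\ge1$ and that the claim holds for every pair $(k,b)$. Starting at $b_0=0$, use (9) to choose $b_k=b_{k-1}+j$. Set

$$u_k=b_k-kn(p+\kappa),\qquad\Psi_k=\ln N_k(b_k)-\frac{\kappa}{2n}(u_k)_+^2 .$$

The increment $d=u_k-u_{k-1}$ satisfies $|d|\le2n$, and $(u+d)_+^2\le u_+^2+2u_+d+d^2$. The linear term here cancels the last term of (9). Thus $\Psi_k\ge\Psi_{k-1}+n(R-3\kappa)$, and

$$\ln N_K(b_K)\ge Kn(R-3\kappa)\ge mR-nL-3\kappa m\ge m(R-\epsilon).$$

The sequence $u_k$ rises by at most $n$ in a step, and it does not rise when $u_{k-1}\ge nL/\kappa$. Hence $u_K\le nL/\kappa+n\le\kappa m+n$. The examples outside the blocks add at most $n$ mistakes, for a total of at most $m(p+\epsilon)$. By subadditivity again,

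$$\hat s_\gamma(p+\epsilon)\ge\ln N_K(b_K)\ge m(R-\epsilon),$$

so $\mathcal E$ does not occur. There are at most $(m+1)^2$ pairs $(k,b)$, and the lemma follows. ■

## 4. Asymptotic Analysis and Phase Transitions

For fixed $\delta$ we have $\epsilon\to0$, so (8) is governed by the rate functions. We now compute how much of the rate (5) survives when only distinct patterns are counted.

**Lemma 4.1** *For $q<1$,*

$$c_0(q,y,w)=\min_{0\le\alpha\le q}\left[\alpha\ln(1+w)+(1-\alpha)\,\phi\Big(\frac{q-\alpha}{1-\alpha}\Big)\right].\tag{10}$$

**Proof** Call the right side $\tilde c(q)$. We use the same formula at $q=1$, reading the second term as zero when $\alpha=1$. The bracket is jointly convex in $(\alpha,q)$. Thus $\tilde c$ is convex, nonnegative and zero at zero, and hence nondecreasing.

To bound $c_0$ from above, use two kinds of examples. The first kind has probability $\alpha$, and on it $T$ is a constant just below 1. On the second kind $T\in\{0,1\}$, with its mean chosen to make $\mathbb ET=q$. As the constant tends to 1, $\Lambda$ tends to the bracket.

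For the reverse inequality, take any model and condition on $V$. Put $\theta=\Pr(T>0\mid V)$ and $s=\Pr(0<T<1\mid V)$. The ratio in (3) equals

$$\frac{1-\theta+\theta w+s}{1-\theta+\theta y+s(1-y)}.$$

This is monotone in $s\in[0,\theta]$, so its logarithm is at least $\min(\phi(\theta),\ln(1+\theta w))$. That minimum is at least $\tilde c(\theta)$, because $\ln(1+\theta w)\ge\theta\ln(1+w)$. Since $\mathbb E\theta\ge\mathbb ET\ge q$, Jensen's inequality completes the proof. ■

The parameter $\alpha$ is the probability of a region on which the class memorizes. The phase transition occurs where the optimal $\alpha$ leaves zero.

**Theorem 4.2** *Let $0<a<q<1$. The identity $R_0(a,q,p)=R_1(a,q,p)$ holds for all $p\ge a$ if and only if*

$$\ln\frac{1-a}{1-q}+1-\frac aq\le\ln2.\tag{11}$$

*At zero training error, with $\mathsf h$ denoting binary entropy in nats,*

$$R_0(0,q,p)=q\,\mathsf h\big(\min(p/q,\,1/2)\big).$$

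**Proof** Take $y=y^*\le w$ and write $d=1-q+qw$. The derivative of the bracket in (10) at $\alpha=0$ is

$$\ln\frac{1+w}{d}-\frac wd+\ln\frac{1-q}{1-a}+\frac aq .$$

Its derivative in $w$ is $\frac1{1+w}-\frac qd-\frac{1-q}{d^2}$, which is negative because $d\le1$. At $w=1$ the displayed expression is nonnegative exactly when (11) holds.

Under (11), convexity therefore makes $\alpha=0$ optimal for every $w\ge y^*$, giving $G_0\ge G_1$ there. For $w<y^*$ we have $G_0\ge a\ln w=G_1$. Since $G_0\le G_1$ always, $R_0=R_1$.

Conversely, for small $\alpha\ge0$, (10) gives

$$R_0(a,q,q)\le G_0(a,q,1)\le\alpha\ln2+(1-\alpha)D\Big(\frac a{1-\alpha}\Big\|\frac{q-\alpha}{1-\alpha}\Big).$$

At $\alpha=0$ the right side equals $R_1(a,q,q)$, and its derivative is negative if (11) fails.

Finally, $c_0\le q\ln(1+w)$ by taking $\alpha=q$. Equality holds once $y\le w-\ln(1+w)$, since $\phi(\theta)\ge\theta\phi'(0)=\theta(w-y)$. So $G_0(0,q,w)=q\ln(1+w)$, and minimizing over $w$ gives the last formula. ■

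Condition (11) allows substantial overfitting. It holds for $a=0.1$ and $q\le0.22$, and for $a=0.2$ and $q\le0.36$. In the introductory example, $\hat s_0(p)=0$ for every $p<1/2$. On the other hand, $R_0(0.1+\epsilon,q,0.3)\to D(0.1\|q)>0$ for $0.1<q\le0.2$. The bound is therefore $0.1+o(1)$, as claimed.

Outside (11), intermediate exponents carry information of their own. Take $\gamma=1/2$, condition on $V$, and let $\theta$ be the conditional mean of $T$. Then

$$r:=\frac{\mathbb E\sqrt T}{\mathbb E\sqrt{1-T}}\ge\frac{\theta}{\sqrt{1-\theta}}\ge e^\theta-1,$$

where the last step compares power series. The ratio in (3) is at least $w(1+r)/(1+yr)\ge we^\theta/(1+2y)$, so $c_{1/2}\ge q+\ln w-2y$. Use $y=\epsilon$ when $w\ge\epsilon$, and use $G_{1/2}(\epsilon,q,w)\ge\epsilon\ln w$ otherwise. This gives $R_{1/2}(\epsilon,q,1)\ge q-o(1)$.

Now suppose that $e^{0.1m}$ hypotheses produce $e^{0.07m}$ patterns, one of which has no mistakes. At the level $p=1$, the limiting bounds from $\gamma=0$ and $\gamma=1$ are about $0.101$ and $0.095$. By the Cauchy–Schwarz inequality, $\gamma=1/2$ gives at most $0.085$.

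## 5. Asymptotic Optimality of (7)

The rate in (7) is attained for all parameter values, on both sides of the phase transition.

**Theorem 5.1** *Let $\gamma\in[0,1]$, $0\le a<q<1$, $a\le p\le1$ and $0<\eta<1-a$. There are finite classes $\mathcal H_m$ and data distributions under which every hypothesis has true error at least $q$ and, with probability tending to one,*

$$\min_h\hat e(h)\le a+2\eta,\qquad \frac{\hat s_\gamma(p)}m\le R_\gamma(a,q,p)+5\eta .$$

**Proof** *Tilting a model.* Given a model, let $P$ be the law of $(V,T,\ell)$, where $\ell$ is a coin of bias $T$. For a given $y$, define another law $Q$ by

$$Q(V)=P(V),\qquad Q(T\mid V)\propto P(T\mid V)B_y(T),\qquad Q(\ell=1\mid V,T)=\frac{Ty^{1/\gamma}}{1-T+Ty^{1/\gamma}}.$$

At $\gamma=0$ the last expression is read as $\mathbf 1\{T=1\}$. Put $\mu=Q(\ell=1)$. Let $r_1$ be the relative entropy of $Q_{VT}$ with respect to $P_{VT}$, and let $r_1+r_2$ be that of $Q$ with respect to $P$. Both are finite. Direct calculation gives

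$$\frac{\partial\Lambda}{\partial\ln y}=-\mu,\qquad r_1+\gamma r_2=\mu\ln y-\mathbb E\ln\mathbb E[B_y(T)\mid V].\tag{12}$$

*Choosing the model.* Write $R=R_\gamma(a,q,p)$. Choose $w$ so that $G=G_\gamma(a,q,w)$ satisfies $G-p\ln w\le R+\eta$. Then choose $0<y_0<w$ with

$$G+\eta+\eta\ln y_0<(a+\eta)\ln w.$$

The function $\Lambda$ is affine under mixing. It is concave in $\ln y$, since $B_y(t)$ is log-convex in $\ln y$ and averaging preserves log-convexity. Fan's minimax theorem [10] permits exchanging maximum and infimum for a function that is continuous and concave on a compact interval in one argument, and affine under mixing in the other. It yields a model with $\mathbb ET\ge q$ and $\Lambda+a\ln y\le G+\eta$ for all $y\in[y_0,w]$.

Let $y$ maximize $\Lambda+(a+\eta)\ln y$ on this interval. Our choice of $y_0$ ensures that $y>y_0$. By (12), either $\mu=a+\eta$, or else $y=w$ and $\mu<a+\eta$.

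In the latter case, mix with the model $T\equiv1$, which has $\mu=1$ and $\Lambda(w,w)=0$. This raises $\mu$ to $a+\eta$ without raising $\Lambda$ or lowering $\mathbb ET$. In both cases we arrive at

$$\mu=a+\eta,\qquad\Lambda(y,w)+\mu\ln y\le G+\eta.\tag{13}$$

*The class.* Let $K_i=\lceil e^{m(r_i+\eta)}\rceil$ for $i=1,2$. To generate an instance, draw $V$ and then independent $T_1,\dots,T_{K_1}$ from $P(T\mid V)$. For each $i$, draw $K_2$ independent bits of bias $T_i$. The label is always zero, and hypothesis $(i,j)$ outputs bit $j$ of cluster $i$. Every hypothesis has true error $\mathbb ET\ge q$.

We use the type estimate [7]: on an alphabet of size $k$, independent draws from $P'$ have a given feasible empirical distribution $Q'$ with probability at least $(n+1)^{-k}e^{-n\,\mathrm{KL}(Q'\|P')}$, where $n$ is the number of draws.

Condition on the $m$ values of $V$, whose frequencies converge to $P(V)$ in probability, and apply the estimate separately for each value. Each cluster independently has joint frequencies $Q_{VT}+o(1)$ with probability at least $e^{-m(r_1+o(1))}$. So some cluster has them with probability tending to one. Given that cluster's values of $T$, each of its members independently has training error $\mu+o(1)$ with probability at least $e^{-m(r_2+o(1))}$. This proves the first assertion.

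For the second assertion, let $Z=\sum_xw^{|x|}\nu(x)^\gamma$. Subadditivity across clusters and Jensen's inequality within each cluster give

$$\mathbb E[Z\mid V_1,\dots,V_m]\le K_1K_2^\gamma\prod_{k=1}^m\mathbb E[A_w(T)\mid V=V_k].$$

By Markov's inequality, the law of large numbers, (12) and (13), we have $\frac1m\ln Z\le G+3\eta+o(1)$ with probability tending to one. The sum in (2) is at most $w^{-pm}Z$, which finishes the proof. ■

## 6. Relating (8) and (1)

We compare the two bounds in the asymptotic setting of [15]. Let $u_m(k/m)$ be the logarithm of the number of hypotheses with exactly $k$ training mistakes, or zero if there are none. Assume that $u_m/m$ converges uniformly to a continuous function $\bar u$. Langford and McAllester show that, at training error $a$, (1) tends to

$$\hat B(a)=\operatorname{lub}\{q:D(a\|q)\le\bar u(q)\}$$

wherever $\hat B$ is continuous. Let $U_m(a)$ be the right side of (8) at training error $a$, with $\delta$ fixed.

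**Theorem 6.1** *Suppose that $\bar u$ is nondecreasing on $[0,1/2]$ and that $q_0=\hat B(a)<1/2$. Then*

$$\limsup_{m\to\infty}U_m(a)\le q_0.$$

*The inequality is strict if $q_0>a$ and $\bar u'(q_0)>0$. If $a>0$ and (11) holds strictly at $(a,q_0)$, both conclusions hold using distinct patterns alone.*

**Proof** For $p<1/2$ we have $\hat s_\gamma(p+o(1))/m\le\bar u(p)+o(1)$. The function $R_1$ is continuous, and nondecreasing in $q$. Hence $\limsup U_m(a)\le q$ whenever $R_1(a,q,p)>\bar u(p)$ for some $p\in(a,1/2)$. For every $q\in(q_0,1/2)$, this condition holds with $p=q$.

For strictness, continuity gives $\bar u(q_0)=D(a\|q_0)$. As $p$ decreases from $q_0$, $\bar u(p)$ falls linearly, while $R_1(a,q_0,p)$ falls only quadratically. The condition thus holds at $q_0$ for some $p<q_0$, and so also at some $q<q_0$.

When (11) is strict, Theorem 4.2 lets us replace $R_1$ by $R_0$ for all first and second arguments near $(a,q_0)$. ■

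This comparison takes no credit for merging duplicates. Any exponential saving in passing from $\hat s_1$ to $\hat s_0$ is an additional gain.

## 7. Improvements

The term $\epsilon$ matters most when the overfitting is small. For patterns, we can replace it by shifts of the same order as the window in (1). For $0<\tau\le1$, define

$$\rho_\tau(a,q)=\inf_b\Big[D(a\|b)-D\big((1-\tau)a+\tau b\,\|\,b\big)+\tau(q-b)_+\ln2\Big],$$

where $b\in[0,1]$ ranges over values with $D(a\|b)<\infty$.

The difference of divergences is the $f$-divergence for $f(r)=r\ln r-r'\ln r'$, where $r'=(1-\tau)r+\tau$. Here $f''(r)=1/r-(1-\tau)^2/r'\ge0$. The difference is therefore nonnegative and jointly convex, and it obeys the data processing inequality. It follows that $\rho_\tau(\cdot,q)$ is convex, nonnegative and zero on $[q,1]$, and hence nonincreasing.

Let $0<a<q<1$ and $p=(1-\tau)a+\tau q$. Differentiating at $b=q$ shows that $\rho_\tau(a,q)$ equals the full rate $D(a\|q)-D(p\|q)$ whenever

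$$\frac{q-a}{q(1-q)}+\ln\frac{q(1-p)}{p(1-q)}\le\ln2.$$

**Theorem 7.1** *For $h\in\mathcal H$, write $q=\lceil\lceil e(h)\rceil\rceil-\frac1m$ and $a=\hat e(h)+\sqrt{L/m}$. Then $\forall^\delta S$, for all $h$ with $a<q$ and all $\tau\in I_m\setminus\{0\}$,*

$$\sqrt{m\,\rho_\tau(a,q)}\le\sqrt{\hat s_0\big((1-\tau)a+\tau q+7\sqrt{L/m}\big)}+5\sqrt L .$$

**Proof** Fix $q$ and $\tau$. Let $\mathcal G$ be the corresponding shell, assumed nonempty, so its true errors lie in $[q,q+1/m]$. Let $M(S)$ be the least number of training mistakes in $\mathcal G$. Put $\bar a=\mathbb EM/m$ and $\bar p=(1-\tau)\bar a+\tau q$.

*A random pattern.* Draw a sample $S'=(z_1',\dots,z_m')$. Obtain $S$ by independently replacing each example with a fresh one with probability $\tau$. We construct a pattern $X$ of $\mathcal G$ on $S$, one bit at a time.

At step $k$, consider the members of $\mathcal G$ with pattern $X_{<k}$ on $z_{<k}$. Those making the fewest mistakes on $z'_{>k}$ are the *candidates*, and $g_k$ is the first candidate in a fixed order. Call an example *forced* if all candidates err on it, and *optional* if $g_k$ errs but some candidate does not.

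Set $X_k=1$ if $z_k$ is forced. Toss a fair coin for $X_k$ if $z_k$ is both fresh and optional. Otherwise set $X_k=0$. In every case some candidate agrees with $X_k$. The minimum number of mistakes on the remaining part of $S'$ therefore drops by one when $z_k'$ is forced, and is otherwise unchanged. Thus

$$\sum_k\mathbf 1\{z_k'\text{ is forced at step }k\}=M(S').\tag{14}$$

*Its entropy.* Write $H$ for entropy in nats, and let $H_k=H(X_{\le k}\mid z_{\le k},z'_{>k})$. Let $\Gamma$ be the joint law of $(X_{<k},z_{<k},z'_{>k})$ and $z_k'$, and let $\Pi$ be the product of these two marginals. With $z_k$ in place of $z_k'$, the joint law is $(1-\tau)\Gamma+\tau\Pi$.

Each of $z_k$ and $z'_k$ is independent of $(z_{<k},z'_{>k})$. The chain rule therefore gives

$$H_k-H_{k-1}\ge\mathrm{KL}(\Gamma\|\Pi)-\mathrm{KL}\big((1-\tau)\Gamma+\tau\Pi\,\|\,\Pi\big)+\tau\,\Pi(\text{optional})\ln2.$$

Put $a_k=\Gamma(\text{forced})$ and $b_k=\Pi(\text{forced})$. Since $e(g_k)\ge q$, we have $\Pi(\text{optional})\ge(q-b_k)_+$. Data processing now gives $H_k-H_{k-1}\ge\rho_\tau(a_k,q)$. By (14) and convexity,

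$$H(X\mid S)\ge m\rho_\tau(\bar a,q).$$

*Its number of mistakes.* By (14), the conditional means of the $X_k$, given $S'$ and the past, sum to at most $(1-\tau)M(S')+\tau(mq+1)$. The two tail bounds of Section 2 give $|X|\le m\bar p+3\sqrt{mL}$, except with probability $2e^{-L}\le1/m$.

Let $F(S)=\hat s_0(\bar p+3\sqrt{L/m})$. Conditioning on whether this exception occurs yields

$$m\rho_\tau(\bar a,q)\le\mathbb EF+2\ln2.\tag{15}$$

*Concentration.* We use Talagrand's inequality [19] in the following form. For a set $\mathcal A$ of samples, $S$ has the following property except with probability $e^{-L}/\Pr(\mathcal A)$. For every nonnegative vector $\lambda$, some member of $\mathcal A$ differs from $S$ on a set $J$ with $\sum_{i\in J}\lambda_i\le2\sqrt L\,\|\lambda\|_2$.

Put $\sigma=\sqrt{m\rho_\tau(\bar a,q)}-5\sqrt L$. We may assume $\sigma\ge0$. Suppose that the set

$$\mathcal A=\{S:\hat s_0(\bar p+7\sqrt{L/m})\le\sigma^2\}$$

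has probability greater than $me^{-L}$. Then Talagrand's property holds with probability at least $1-1/m$.

Take $S$ with this property and with $F=F(S)>0$. Let $\xi$ be uniform on the patterns counted by $F$, and put $h_i=H(\xi_i\mid\xi_{<i})\le1$. Since $\sum_ih_i=F$, the vector $\lambda_i=h_i/\sqrt F+1/\sqrt m$ has norm at most 2. We obtain a member of $\mathcal A$ for which $|J|\le4\sqrt{mL}$ and $\sum_{i\in J}h_i\le4\sqrt{LF}$.

The restriction of $\xi$ to the complement of $J$ has entropy at least $\sum_{i\notin J}h_i\ge F-4\sqrt{LF}$. Its distinct values extend to distinct patterns on the new sample, each with at most $m\bar p+7\sqrt{mL}$ mistakes. Hence $F-4\sqrt{LF}\le\sigma^2$, which gives $\sqrt F\le\sigma+4\sqrt L$.

Since $F\le m\ln2$ always, (15) now implies

$$(\sigma+5\sqrt L)^2\le(\sigma+4\sqrt L)^2+3\ln2.$$

This is false, so $\Pr(\mathcal A)\le me^{-L}$.

Finally, McDiarmid's inequality gives $\bar a\le M(S)/m+\sqrt{L/m}$ except with probability $e^{-2L}$. On this event $\bar a\le a$ for every $h\in\mathcal G$, and monotonicity allows us to replace $\bar a$ by $a$. Summed over $q$ and $\tau$, the failure probability is at most $m^3e^{-L}+me^{-2L}\le\delta$. ■

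## 8. Discussion and Conclusion

A computable shell bound can dispense with finiteness of the class and can merge hypotheses that agree on the sample. Theorems 3.3 and 5.1 give the exact price of this merging at every level of the histogram. The price is zero under condition (11). Beyond that condition it is positive, because memorization produces overfitting with fewer patterns than independent hypotheses need.

The results have limits. The constants are not tuned, and we do not claim that (8) is numerically smaller than (1) on small samples. The counts may be expensive to compute, as they are for (1). Optimality is proved for each pair $(\gamma,p)$ separately, and the extremal class can depend on that pair. Characterizing the histograms that can occur jointly, at all levels and exponents, remains open.
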